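# The Least Feedback Gain That Overcomes Fast Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system switches among finitely many controllable modes, each with $n$ states and $m<n$ independent inputs, and the active mode is measured. We show that, as the dwell time $\tau$ tends to zero, constant gains of norm $O\big((\tau^{-1}\log\tau^{-1})^{n/m}\big)$ achieve any prescribed decay rate. This order is optimal, logarithm included, if the rate exceeds a constant depending on the plant and the input ranges are transversal. Transversality holds for almost all families with more than $m(n-m)$ modes. For large prescribed rates and almost all single-input families with at least two modes, we also find the leading constant. Finally, for transversal families and large rates, we determine the least gain of a linear compensator of order $q$ when the switching times may accumulate. There is a sharp threshold, beyond which no gain suffices, at the box-counting exponent $(m+q)/(n+q)$ of the switching times, counted on long-run average.

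**Keywords:** Switched linear system, dwell time, pole placement, overshoot, limits of feedback.

## 1. Introduction

Consider a switched linear system
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The switching signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ is measurable, and the controller knows its current value. Throughout, every pair $(A_i,B_i)$ is controllable and $\operatorname{rank}B_i=m<n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

Cheng, Guo, Lin and Wang [1] proved that for every $\rho\ge1$ there are gains with
$$\|e^{(A_i+B_iK_i)t}\|\le M\rho^Le^{-\rho t},$$
where $M$ and $L$ do not depend on $\rho$. Their purpose was to show that the feedback $u=K_\sigma x$ can overcome any given switching frequency [2]. If switches are $\tau$ apart, the factor $M\rho^L$ lost at each switch is recovered when $\rho$ is a large multiple of
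$$\ell_\tau=\frac1\tau\log\frac1\tau .$$
The gains of [1] then have size $\ell_\tau^{\,n}$.

Two questions remain. How much gain does a given switching rate really require? And is there an amount of switching that no gain can overcome? Estimates for a single mode cannot decide either one. A design might leave some poles slow, or let one mode cancel the overshoot of another, or give the modes a common invariant subspace.

In this paper we answer both questions, assuming that the input ranges are transversal and that the required decay rate is large enough. The least gain has order $\ell_\tau^{\,n/m}$. Constant gains can cope even with Cantor sets of switching times, provided that their box-counting exponent is below $m/n$, and this threshold is sharp. With $q$ compensator states, the threshold becomes $(m+q)/(n+q)$. The upper bounds need neither assumption.

The estimate in [1] refines the Squashing Lemma of Pait and Morse [3], and a related single-input estimate is in [4]. Balancing decay against the loss at each switch is the standard dwell-time argument [5]. That fast poles force a large overshoot goes back to Izmailov [6] and to Sussmann and Kokotović [7]. Quan and Wang [8] recently showed that the optimal overshoot of one pair has order $\rho^{\mu-1}$, where $\mu$ is its controllability index. We know of no earlier sharp lower bound on the gain in terms of the switching rate.

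## 2. Main Results

A piecewise constant signal has *dwell time* $\tau$ if each maximal interval of constancy has length at least $\tau$. Its *frequency* is the upper limit, as $t\to\infty$, of the number of switches in $[0,t]$ divided by $t$.

Put $F_i=A_i+B_iK_i$, and let $\Phi_\sigma(t)$ be the transition matrix of $\dot x=F_\sigma x$ from time $0$ to time $t$. The gains *give rate* $\lambda$ on a class of signals if
$$\limsup_{t\to\infty}t^{-1}\log\|\Phi_\sigma(t)\|\le-\lambda$$
for every $\sigma$ in the class. No restriction is placed on the overshoot. Let $\Gamma(\tau,\lambda)$ be the infimum of $\max_i\|K_i\|$ over all gains that give rate $\lambda$ on the signals with dwell time $\tau$.

We call (1) *transversal* if, for every subspace $U\subset\mathbb R^n$ of dimension $n-m$, some mode satisfies $U\cap\operatorname{im}B_i=\{0\}$. This condition does not involve the $A_i$. It holds for almost all families when $N>m(n-m)$; see Remark 2.7.

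When $m=1$, write $b_i=B_i$. Let $h_i$ be the row vector with $h_iA_i^kb_i=0$ for $0\le k\le n-2$ and $h_iA_i^{n-1}b_i=1$.

**Theorem 2.1.** *In the following statements, $c$, $C$ and $\lambda_0$ are positive constants depending only on the plant.*

*(a) For every $\lambda>0$ and all sufficiently small $\tau$,*
$$\Gamma(\tau,\lambda)\le C\ell_\tau^{\,n/m}.$$
*Gains of this size give rate $\lambda$ on all signals of frequency at most $1/\tau$.*

*(b) Let $m=1$ and $N\ge2$, and suppose that $h_ib_j\ne0$ for $i\ne j$. Number the modes so that $|h_1|\ge|h_2|\ge\dots\ge|h_N|$. Then for every $\lambda\ge\lambda_0$,*
$$\lim_{\tau\to0}\frac{\Gamma(\tau,\lambda)}{\ell_\tau^{\,n}}=(n-1)^n|h_2| .$$

*(c) If (1) is transversal, then for every $\lambda\ge\lambda_0$ and all sufficiently small $\tau$,*
$$\Gamma(\tau,\lambda)\ge c\,\ell_\tau^{\,n/m}.$$

Theorem 2.1 goes beyond the earlier results in two respects. (i) The designs of [1] and [8] lead to gains of order $\ell_\tau^{\,n}$ and $\ell_\tau^{\,\mu}$, respectively. The exponent $n/m$ is smaller than $\mu$ unless all controllability indices are equal. (ii) The lower bounds hold for every choice of gains, wherever the poles are placed. By (a) and (c), dwell time, average dwell time and frequency all require the same order of gain for a transversal family.

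The lower bounds do need hypotheses. Identical modes require no growth of the gain. Also, if the $A_i$ have a common strict quadratic Lyapunov function, small rates require no feedback.

We next allow compensators, and signals with infinitely many switches in finite time. A *compensator of order* $q\ge0$ is a law
$$\begin{pmatrix}u\\ \dot\xi\end{pmatrix}=K_{\sigma}\begin{pmatrix}x\\ \xi\end{pmatrix},\qquad \xi\in\mathbb R^q,$$
with $\xi$ continuous at the switches. Its gain is $\max_i\|K_i\|$. In this setting $F_i$ and $\Phi_\sigma$ refer to the closed loop on $\mathbb R^{n+q}$.

A *switching time* is a time near which $\sigma$ is not constant. For an integer $T$, let $\nu_j(T)$ be the number of intervals $[l2^{-j},(l+1)2^{-j})\subset[0,T)$, with $l$ an integer, that contain a switching time. Fix $0\le d<1$ and a sequence $\psi$ with
$$1\le\psi_j\le\psi_{j+1}\le2^d\psi_j\qquad(j\ge0). \tag{2}$$
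Let $\Sigma(\psi)$ be the class of signals with $\limsup_{T\to\infty}\nu_j(T)/T\le\psi_j$ for every $j$. Let $\Gamma_q(\psi,\lambda)$ be the infimum of the gains of compensators of order $q$ that give rate $\lambda$ on $\Sigma(\psi)$. Finally, put
$$\theta=\frac{m+q}{n+q},\qquad G(\kappa)=\inf\big\{2^k:\ k\in\mathbb Z_{\ge0},\ \ 2^{k\theta}\ge\kappa(\lambda+\psi_0+\dots+\psi_k)\big\},$$
with $\inf\emptyset=\infty$.

**Theorem 2.2.** *There are positive constants $c$, $C$, $\lambda_0$, depending only on the plant, $q$ and $d$, such that the following hold for every $\psi$ satisfying (2).*

*(a) For every $\lambda>0$, $\ \Gamma_q(\psi,\lambda)\le C\,G(C)$.*

*(b) If (1) is transversal and $\lambda\ge\lambda_0$, then $\Gamma_q(\psi,\lambda)\ge c\,G(c)$.*

The choice $\psi_j=f2^{jd}$ describes switching times with box-counting exponent at most $d$. The sum $\psi_0+\dots+\psi_k$ then equals $f(k+1)$ if $d=0$, and has order $f2^{kd}$ if $d>0$. Substitution gives the following.

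**Corollary 2.3.** *Let (1) be transversal, fix $\lambda\ge\lambda_0$, and let $\psi_j=f2^{jd}$. For all sufficiently large $f$, up to constant factors,*
$$\Gamma_q(\psi,\lambda)\asymp\begin{cases}(f\log f)^{1/\theta},&d=0,\\ f^{1/(\theta-d)},&0<d<\theta,\\ \infty,&\theta\le d<1.\end{cases}$$

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the data allowed in the statements. We put $r=n-m$ and $a=\max(1,\max_i\|A_i\|)$.

Both upper bounds rest on one pole placement. It joins the input chains as in Heymann's reduction [9], which is also used in [1]. Here, however, every link receives the same large gain.

**Lemma 2.4.** *Let $(A,B)$ be controllable, with $n$ states and $m$ independent inputs. For every $\rho\ge1$ there is $K$ such that $\|K\|\le C\rho^{n/m}$ and all eigenvalues of $F=A+BK$ equal $-\rho$. Moreover,*
$$\|e^{Ft}\|\le(1+C\rho^{n/m}t)^n e^{-\rho t}\qquad(t\ge0). \tag{3}$$

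**Proof.** A fixed feedback and fixed changes of state and input coordinates bring the pair to the Brunovský form [10]
$$y_j^{(\mu_j)}=u_j,\qquad \mu_1\ge\dots\ge\mu_m\ge1.$$
These changes affect only $C$. Put $n_j=\mu_1+\dots+\mu_j$, so that $n_j\ge jn/m$. Let $g=\rho^{n/m}$ and set $u_j=gy_{j+1}$ for $j<m$. Then
$$y_1^{(n_{j-1}+l)}=g^{j-1}y_j^{(l)}\quad(0\le l<\mu_j),\qquad y_1^{(n)}=g^{m-1}u_m .$$
Choose $u_m$ so that $(d/dt+\rho)^ny_1=0$. The coefficient of $y_j^{(l)}$ in $u_m$ has modulus at most
$$2^n\rho^{\,n-n_{j-1}-l}g^{j-m}\le2^ng.$$
This proves the bound on $K$. The matrix $F+\rho I$ is nilpotent and has norm at most $Cg$, so its exponential series gives (3). $\square$

The lower bounds use three tools.

The first is the joint spectral radius of a bounded set $\mathcal S$ of real $p\times p$ matrices,
$$J(\mathcal S)=\lim_{L\to\infty}\ \sup_{S_j\in\mathcal S}\|S_1\cdots S_L\|^{1/L}.$$
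By the Berger–Wang theorem [11], $J(\mathcal S)$ is the supremum of $\operatorname{spr}(S_1\cdots S_L)^{1/L}$ over all finite products, where $\operatorname{spr}$ denotes the spectral radius. By Rota and Strang [12], every number greater than $J(\mathcal S)$ bounds $\mathcal S$ in some induced norm. By John's theorem [13], every norm on $\mathbb R^p$ is within a factor $\sqrt p$ of an inner-product norm. Hence, if $J(\mathcal S)\le J_0$ and $J_0>0$, there is an inner-product norm with
$$|Sx|_*\le2\sqrt p\,J_0\,|x|_*\qquad(S\in\mathcal S). \tag{4}$$

The second is a uniform version of transversality. Let $\Pi_i$ be an $r\times n$ matrix with orthonormal rows and $\Pi_iB_i=0$. If (1) is transversal, compactness of the Grassmannian gives $\beta\in(0,1]$ such that every $r$-dimensional subspace $U$ has a mode $i$ with
$$|\Pi_ix|\ge\beta|x|\qquad(x\in U). \tag{5}$$

The third is a volume inequality. Let $\operatorname{vol}L=\|\wedge^rL\|$ be the product of the $r$ largest singular values of a linear map $L$. This quantity is submultiplicative.

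**Lemma 2.5.** *Let $Y$ be a Euclidean space of dimension $p\ge r$. For linear maps $L:Y\to\mathbb R^r$ and $D:Y\to Y$,*
$$\operatorname{vol}(L)\,|\det D|\le\operatorname{vol}(LD)\,\|D\|^{p-r}.$$

**Proof.** We may assume that $L$ is onto. Write $L=TQ$, where $T$ is square and $Q$ has orthonormal rows. The factor $|\det T|$ cancels, so we may take $L=Q$. Complete $Q$ by rows $Q'$ to an orthogonal matrix. Then $|\det D|$ is the volume spanned by the rows of $QD$ and $Q'D$ together. This is at most $\operatorname{vol}(QD)\|D\|^{p-r}$. $\square$

**Proof of Theorem 2.1.**

*(a)* Apply Lemma 2.4 to every mode with $\rho=n^2\ell_\tau$, and let $\Omega=C\rho^{n/m}$ be the coefficient in (3). Since $1+\Omega s\le(1+\Omega\tau)e^{s/\tau}$, a signal with $k$ switches in $[0,t]$ satisfies
$$\|\Phi_\sigma(t)\|\le(1+\Omega\tau)^{n(k+1)}e^{(n/\tau-\rho)t}.$$
For frequency at most $1/\tau$, the growth exponent is therefore at most
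$$\frac n\tau\big(1+\log(1+\Omega\tau)\big)-\rho=\big(n(n/m-1)-n^2+o(1)\big)\ell_\tau .$$
This tends to $-\infty$ as $\tau\to0$, which proves (a).

For the lower bounds, suppose that some gains give rate $\lambda$ for dwell time $\tau$. Constant signals show that all eigenvalues of the $F_i$ have real part at most $-\lambda$. Periodic signals show that
$$\operatorname{spr}\big(e^{t_1F_{i_1}}\cdots e^{t_LF_{i_L}}\big)\le e^{-\lambda(t_1+\dots+t_L)}\qquad(t_j\ge\tau). \tag{6}$$

*(b)* We begin with the single-input case. Fix a mode and omit its index. Let $s_1,\dots,s_n$ be the eigenvalues of $F$, with $s_1$ of least modulus. We have $hF^k=hA^k$ for $k<n$, and $hF^n=hA^n+K$. The Cayley–Hamilton theorem thus gives Ackermann's formula
$$K=-h\prod_{j=1}^n(A-s_jI). \tag{7}$$

Put $v(s)=\operatorname{adj}(sI-A)b$. Then $hv(s)=1$ and $(sI-F)v(s)=\det(sI-F)\,b$. Since $(F,b)$ is controllable, the eigenspace of $s_1$ is the line spanned by $v(s_1)$. Define
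$$T=e^{\tau F}\prod_{j=2}^n(F-|s_j|I)^{-1}(F-s_jI).$$
The $j$th factor in the product equals
$$I-(|s_j|-s_j)\int_0^\infty e^{-|s_j|t}e^{tF}dt.$$
Thus $T$ is the integral of $e^{tF}$ against a complex measure on $[\tau,\infty)$ of total variation at most $3^{n-1}$.

The range of $\prod_{j\ge2}(F-s_jI)$ lies in the eigenspace of $s_1$. Applying $h$ shows that this product equals $v(s_1)\,h\prod_{j\ge2}(A-s_jI)$. Consequently $T=\alpha\,v(s_1)\,w$, where
$$\alpha=e^{\tau s_1}\prod_{j=2}^n\frac{s_j}{|s_j|-s_1},\qquad w=h\prod_{j=2}^n(I-A/s_j).$$
Since $|s_j|\ge|s_1|\ge\lambda$,
$$|\alpha|\ge2^{1-n}e^{-\tau|s_1|},\qquad w=h+O(1/\lambda),\qquad v(s_1)=s_1^{n-1}\big(b+O(1/\lambda)\big).$$

Form $T_1$ and $T_2$ in this way for modes 1 and 2. Let $R_i$ be the least modulus of an eigenvalue of $F_i$. By (6), $|\operatorname{tr}(e^{tF_1}e^{t'F_2})|\le n$ for $t,t'\ge\tau$. Therefore $|\operatorname{tr}(T_1T_2)|\le n9^{n-1}$.

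On the other hand, $h_1b_2$ and $h_2b_1$ are nonzero. For $\lambda_0$ large, the rank-one formulas give
$$|\operatorname{tr}(T_1T_2)|\ge c\,(R_1R_2)^{n-1}e^{-\tau(R_1+R_2)}.$$
Hence $R_i^{n-1}e^{-\tau R_i}\le C_0$ for some $i\in\{1,2\}$, where $C_0$ depends only on the plant.

Take $\lambda_0^{n-1}>eC_0$. As $R_i\ge\lambda_0$, we must have $R_i>1/\tau$, and then
$$\tau R_i\ge(n-1)\log(1/\tau)-\log C_0.$$
All eigenvalues of this mode thus have modulus at least $(n-1-o(1))\ell_\tau$. By (7),
$$\|K_i\|\ge(1-o(1))\,|h_2|\,(n-1)^n\ell_\tau^{\,n}.$$

For the opposite inequality, give mode 1 a fixed gain with $\|e^{tF_1}\|\le M_1e^{-\lambda t}$. Fix $\varepsilon>0$, and place all poles of the other modes at $-\rho$, where $\rho=(n-1+\varepsilon)\ell_\tau$. By (7), their gains are at most $(|h_2|+o(1))\rho^n$.

In the coordinates $z_j=\rho^{1-j}h_iA_i^{j-1}x$, the matrix $F_i$ is $\rho$ times the companion matrix of $(s+1)^n$. Therefore
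$$\|e^{tF_i}\|\le C\rho^{n-1}(1+\rho t)^ne^{-\rho t}\qquad(i\ge2).$$
It follows that $\sup_{t\ge\tau}e^{\lambda t}\|e^{tF_i}\|$ tends to zero with $\tau$. For small $\tau$ it is at most $1/M_1$. Any two visits to mode 1 are separated by a complete visit to another mode, so $e^{\lambda t}\Phi_\sigma(t)$ is bounded. Letting $\varepsilon\to0$ proves (b).

*(c)* We now allow any number of inputs. We first find a mode and an $r$-dimensional space of initial states for which no large overshoot remains after time $\tau$. We then show that this forces a large gain.

The set $\{e^{t(F_i+\lambda I/2)}:t\ge\tau,\ 1\le i\le N\}$ is bounded. By (6) and the Berger–Wang theorem, its joint spectral radius is at most 1. Take the norm in (4) with $J_0=1$. In a suitable orthonormal basis,
$$|x|_*^2=\sum_j\omega_j^2x_j^2,\qquad \omega_1\le\dots\le\omega_n.$$
Rescale the norm so that $\omega_r=1$, and let $U$ be the span of the first $r$ basis vectors. Then $|x|_*\le|x|$ on $U$, and $\operatorname{dist}(x,U)\le|x|_*$ for all $x$.

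Choose the mode given by (5) and omit its index. Splitting $x$ along $U$ and $U^\perp$ gives
$$|x|\le\beta^{-1}\big(|\Pi x|+2|x|_*\big)\qquad(x\in\mathbb R^n). \tag{8}$$

Let $x_0\in U$ be a unit vector. Put $x(t)=e^{tF}x_0$ and $S=\sup_{t\ge\tau}e^{\lambda t/2}|x(t)|$, which is finite. Since $\Pi F=\Pi A$,
$$|\Pi x(t)|=\Big|\int_t^\infty\Pi Ax(t')\,dt'\Big|\le\frac{2aS}\lambda e^{-\lambda t/2}\qquad(t\ge\tau).$$
With (4) and (8), this gives $S\le\beta^{-1}(2aS/\lambda+4\sqrt n)$. For $\lambda_0$ large we conclude that
$$S\le8\sqrt n/\beta,\qquad|\Pi x(\tau)|\le\beta/4 . \tag{9}$$

We next separate the slow eigenvalues of $F$ from the fast ones. Consider the $n+1$ radii $R=4^{-j}\ell_\tau/n$, $0\le j\le n$. For one of them, the annulus $R/2<|s|<2R$ contains none of the eigenvalues $s_1,\dots,s_n$. Fix this $R$. For small $\tau$ we have $R\ge1/\tau$ and $e^{R\tau}\le\tau^{-1/n}$. Also,
$$|s-s_j|\ge(R+|s_j|)/3\qquad(|s|=R).$$

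Let $\hat x(s)=(sI-F)^{-1}x(\tau)$, the Laplace transform of $x(\tau+\cdot)$. By (9), $|\hat x(s)|\le C/s$ for real $s>0$. The vector polynomial $\det(sI-F)\hat x(s)$ has degree less than $n$, and on $[R,2R]$ it is bounded by
$$CR^{-1}\prod_j(R+|s_j|).$$
Rescale $s$ by $R$. Since all norms on polynomials of degree less than $n$ are equivalent, the same bound holds on the circle $|s|=R$ with another $C$. Dividing by the determinant gives
$$|\hat x(s)|\le C/R\qquad(|s|=R).$$

Let $P$ be the real spectral projection of $F$ for the eigenvalues inside this circle. Then
$$Px_0=\frac1{2\pi\mathrm i}\oint_{|s|=R}e^{-s\tau}\hat x(s)\,ds,\qquad\text{so}\qquad|Px_0|\le C\tau^{-1/n}.$$
Substituting the identity $\Pi\hat x(s)=s^{-1}\big(\Pi x(\tau)+\Pi A\hat x(s)\big)$ in the integral gives
$$|\Pi Px_0|\le|\Pi x(\tau)|+C\tau^{-1/n}/R\le\beta/2$$
for small $\tau$. Thus every unit vector $x_0\in U$ satisfies
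$$|\Pi(I-P)x_0|\ge\beta/2,\qquad|(I-P)x_0|\le C\tau^{-1/n}.$$

It follows that the $F$-invariant subspace $V=\operatorname{im}(I-P)$ has dimension $p\ge r$, and that $\operatorname{vol}(\Pi|_V)\ge c\tau^{r/n}$. All eigenvalues of $F|_V$ have modulus at least $R$. Lemma 2.5 and the identity $\Pi F=\Pi A$ now yield
$$\operatorname{vol}(\Pi|_V)\,R^p\le a^r\|F\|^{p-r}. \tag{10}$$

If $p=n$, then $\operatorname{vol}\Pi=1$, and (10) gives $\|F\|\ge cR^{n/m}$. If $p<n$ and $\|F\|\le R^{n/m}$, then (10) gives
$$R^{r(n-p)/m}\le C\tau^{-r/n}.$$
This is impossible for small $\tau$, because $R\ge1/\tau$ and $m<n$. In both cases $\|F\|\ge c\,\ell_\tau^{\,n/m}$. Since $\|F\|\le a+\|B\|\|K\|$, part (c) follows. $\square$

For Theorem 2.2(b) we need to know how much amplification switching can produce at each time scale.

**Lemma 2.6.** *Let (1) be transversal, and let $Y$ be a real vector space of dimension $p\le n+q$. Suppose that linear maps $F_i:Y\to Y$ and a nonzero linear map $E:Y\to\mathbb R^n$ satisfy*
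$$\Pi_iEF_i=\Pi_iA_iE\qquad(1\le i\le N). \tag{11}$$
*Suppose also that all eigenvalues of the $F_i$ have real part at most $-\rho$, where $\rho>a/\beta$. Let $J_\delta$ be the joint spectral radius of $\{e^{tF_i}:0\le t\le\delta,\ 1\le i\le N\}$. Then*
$$J_\delta\ge c_1\rho\,\delta^\theta\qquad(0<\delta\le1/\rho),$$
*where $c_1>0$ depends only on the plant and $q$.*

**Proof.** The set contains $I$, so $J_\delta\ge1$. Equip $Y$ with the inner product from (4), so that $\|e^{tF_i}\|\le CJ_\delta$ for $0\le t\le\delta$. Take a full singular value decomposition of $E$, and let $U\subset\mathbb R^n$ be the span of the first $r$ left singular vectors. Choose the mode given by (5) and omit its index.

Suppose that $\operatorname{rank}E\le r$. Then $EY\subset U$, and (5) and (11) give $|EFy|\le(a/\beta)|Ey|$ for all $y$. Hence $|Ee^{tF}y|\ge e^{-at/\beta}|Ey|$, which contradicts $\rho>a/\beta$. So $p\ge\operatorname{rank}E>r$, and (5) gives
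$$\operatorname{vol}(\Pi E)\ge\beta^r\operatorname{vol}E>0.$$

Put
$$M=\frac1\delta\int_0^\delta e^{tF}dt,\qquad D=FM=\frac{e^{\delta F}-I}\delta .$$
Then $\|M\|\le CJ_\delta$ and $\|D\|\le CJ_\delta/\delta$. Every eigenvalue of $D$ has modulus at least $(1-e^{-\rho\delta})/\delta\ge\rho/2$.

By (11), $\Pi ED=\Pi AEM$, so $\operatorname{vol}(\Pi ED)\le(CJ_\delta)^r\operatorname{vol}E$. Apply Lemma 2.5 with $L=\Pi E$ and cancel $\operatorname{vol}E$. We obtain
$$(\rho/2)^p\le CJ_\delta^{\,p}\,\delta^{-(p-r)}.$$
The claim follows because $\delta\le1$ and $1-r/p\le1-r/(n+q)=\theta$. $\square$

**Proof of Theorem 2.2.**

*(a)* Fix $k\ge0$ and put $\rho=2^{k\theta}$. Apply Lemma 2.4 to each mode augmented by $q$ integrators. The augmented pairs are controllable, with $n+q$ states and $m+q$ independent inputs. Both $\|K_i\|$ and $\|F_i+\rho I\|$ are then at most $C2^k$.

From $[0,T)$ remove the $\nu_k(T)$ dyadic intervals of length $2^{-k}$ that contain switching times. Cut the remaining components at the integers, and call the resulting intervals *gaps*. The signal is constant on each gap, and the gap lengths lie between $2^{-k}$ and $1$.

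For $j\le k$, at most $\nu_j(T)+T$ gaps have length at least $2^{-j}$. Indeed, their right endpoints are at least $2^{-j}$ apart. Each endpoint is an integer or lies in an interval counted by $\nu_j(T)$.

We bound $\log\|e^{\rho T}\Phi_\sigma(T)\|$ by summing over the pieces. A removed interval contributes at most $C$. By (3), a gap of length $s$ contributes at most $(n+q)\log(1+C2^ks)$. This is at most a constant times the number of $j\in\{0,\dots,k\}$ with $s\ge2^{-j}$. Therefore
$$\log\|\Phi_\sigma(T)\|\le-\rho T+C\sum_{j=0}^k\big(\nu_j(T)+T\big).$$
As $\psi_j\ge1$, the growth exponent on $\Sigma(\psi)$ is at most $-2^{k\theta}+C(\psi_0+\dots+\psi_k)$. This proves (a).

*(b)* Suppose that a compensator gives rate $\lambda$ on $\Sigma(\psi)$, and put $\Lambda=\max_i\|F_i\|$. The map $E(x,\xi)=x$ satisfies (11).

We first pass to an irreducible part of the closed loop. Choose a subspace $V$ that is minimal among the common invariant subspaces of the $F_i$ not contained in $\ker E$. Let $V_0$ be the largest common invariant subspace in $V\cap\ker E$. On $Y=V/V_0$ the $F_i$ have no nontrivial common invariant subspace, and $E$ induces a nonzero map satisfying (11). We work on $Y$ with the quotient norm, which does not increase operator norms.

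Let $-\rho$ be the largest real part of an eigenvalue of any $F_i$ on $Y$, attained in mode $i_0$. Then $\lambda\le\rho\le\Lambda$. Since $J_{1/\Lambda}\le e$, Lemma 2.6 gives
$$\rho\le C\Lambda^\theta. \tag{12}$$

Put $j_0=\lceil\log_2\rho\rceil$, and let $k$ be the largest integer with $2^{(k+1)\theta}<c_1\rho$. Then $2^{k\theta}\asymp\rho$. Since $\theta<1$, taking $\lambda_0$ large ensures that
$$k+1-j_0\ge\tfrac12(1-\theta)(k+1)>0. \tag{13}$$
For $j_0\le j\le k$, Lemma 2.6 and the Berger–Wang theorem give a product $W_j$ of some number $L_j$ of factors $e^{tF_i}$, each with $0\le t\le2^{-j}$, such that
$$\operatorname{spr}W_j\ge2^{(k+1-j)\theta L_j}.$$

We join these products by a standard consequence of irreducibility (compare [14]). The finite products of matrices $e^{tF_i}$, $t\ge0$, span an algebra containing $I$ and every $F_i$. Choose a finite set $\mathcal Q$ of such products that spans this algebra. If $X$ and $Z$ are nonzero maps on $Y$, irreducibility gives $XQZ\ne0$ for some $Q\in\mathcal Q$. By compactness, there is $\gamma>0$ with
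$$\max_{Q\in\mathcal Q}\|XQZ\|\ge\gamma\|X\|\|Z\|\qquad\text{for all }X,Z. \tag{14}$$
The number $\gamma$ may depend on the compensator. This will do no harm.

Put $\eta=(1-2^{d-1})/2$, and define
$$a_{j_0}=\eta\psi_{j_0},\qquad a_j=\eta(\psi_j-\psi_{j-1})\quad(j_0<j\le k).$$
For a large number $T$, a *cycle* consists of the blocks
$$W_j^{\lceil a_jT/L_j\rceil}\quad(j_0\le j\le k)\qquad\text{and}\qquad e^{TF_{i_0}}.$$
Before each block $X$ we insert a connector $Q$ attaining the maximum in (14), where $Z$ is the transition matrix accumulated so far. Repeating cycles indefinitely defines a piecewise constant signal $\sigma$. Each cycle lasts at least $T$.

We claim that $\sigma\in\Sigma(\psi)$ when $T$ is large. Fix $l\ge0$, and count the dyadic intervals of length $2^{-l}$ that contain switching times of one cycle. For blocks with $j\le l$, bound this count by the number of switches. For blocks with $j>l$, use their duration, which is at most $(a_jT+L_j)2^{-j}$. By (2), the total is at most
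$$T\Big(\sum_{j\le l}a_j+\sum_{j>l}a_j2^{l-j}\Big)+C'\le T\eta\psi_l\sum_{h\ge0}2^{(d-1)h}+C'=\tfrac12T\psi_l+C'.$$
Here $C'$ accounts for rounding, endpoints and connectors. It depends on the compensator but not on $T$ or $l$. The claim follows for $T\ge2C'$.

By the choice of the $a_j$,
$$\sum_{j=j_0}^k a_j(k+1-j)=\eta\sum_{j=j_0}^k\psi_j.$$
So each cycle multiplies the norm of the transition matrix by at least
$$\gamma^{k-j_0+2}\exp\Big[T\Big(\theta\eta\log2\sum_{j=j_0}^k\psi_j-\rho\Big)\Big].$$
If the coefficient of $T$ were positive, this factor would exceed 1 for large $T$. That would contradict the assumed decay. Using (13) and the monotonicity of $\psi$, we obtain
$$\rho\ge c\sum_{j=j_0}^k\psi_j\ge c'(\psi_0+\dots+\psi_k).$$

Since $\rho\ge\lambda$ and $2^{k\theta}\asymp\rho$, it follows that $G(c)\le2^k$ for a suitable $c$. By (12), $2^k\le C\Lambda$. Finally, $\lambda_0\le\Lambda\le a+C\max_i\|K_i\|$, so $\Lambda\le C\max_i\|K_i\|$ when $\lambda_0\ge2a$. This proves (b). $\square$

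**Remark 2.7.** Transversality fails exactly when some $r$-dimensional subspace $U$ meets every $\operatorname{im}B_i$ nontrivially. For fixed $U$, this is one nontrivial polynomial equation on each $B_i$. The subspace $U$ ranges over a compact manifold of dimension $m(n-m)$. So for $N>m(n-m)$ the exceptional families form a closed semialgebraic set of positive codimension.

With fewer modes, the proofs still give a lower bound. Suppose that $1\le r'\le n-m$ and that every $r'$-dimensional subspace meets some $\operatorname{im}B_i$ trivially. Replace $r$ by $r'$, and compose $\Pi_i$ with the orthogonal projection onto $\Pi_iU$. The same arguments prove Theorems 2.1(c) and 2.2(b) with $m$ replaced by $n-r'$. The case $r'=1$ covers every family with $\bigcap_i\operatorname{im}B_i=\{0\}$.

## 3. An Example

**Example 3.1.** Let $n=N=3$ and $m=2$, with indices taken modulo 3. Mode $i$ is
$$\dot x_i=x_{i+1},\qquad\dot x_{i+1}=u_1,\qquad\dot x_{i+2}=u_2 .$$
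The input ranges are the three coordinate planes. No line lies in all three, so the system is transversal.

The designs of [1] and [8] use gains of order $\rho^3$ and $\rho^2$. Lemma 2.4 gives instead
$$u_1=\rho^{3/2}x_{i+2},\qquad u_2=-\rho^{3/2}x_i-3\rho^{1/2}x_{i+1}-3\rho\,x_{i+2},$$
for which $(d/dt+\rho)^3x_i=0$. With $\rho=9\ell_\tau$, these gains give any fixed rate once $\tau$ is small. By Theorem 2.1, for $\lambda\ge\lambda_0$,
$$\Gamma(\tau,\lambda)\asymp\Big(\frac1\tau\log\frac1\tau\Big)^{3/2}.$$

Now let the switching times lie in the middle-third Cantor set, repeated in every unit interval. Such signals belong to $\Sigma(\psi)$ with $\psi_j=f2^{jd}$, where $f$ is an absolute constant and
$$d=\log2/\log3\approx0.631<2/3.$$
By Theorem 2.2(a), constant gains achieve every decay rate, although there may be infinitely many switches in finite time.

For $d=0.7$ the outcome is different. When $f$ and $\lambda$ are large, no constant gains give rate $\lambda$ on $\Sigma(\psi)$. One compensator state raises the threshold from $2/3$ to $3/4$, and the least gain then has order $f^{20}$.

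## 4. Conclusion

Constant gains of order $(\tau^{-1}\log\tau^{-1})^{n/m}$ overcome dwell time $\tau$ for every finite family of controllable modes with $m<n$ independent inputs. For transversal families and sufficiently large decay rates, no smaller order is possible. Under the same assumptions, linear compensators of order $q$ have the sharp threshold $(m+q)/(n+q)$ for the box-counting exponent of the switching times.

Two cases are not settled here. One is the exact exponent for families covered by neither Theorem 2.1(b) nor transversality. The other is the least gain of dynamic compensators under a strict dwell time, since Theorem 2.2 constrains only long-run averages.
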